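# Two-Sided Non-Asymptotic Risk Bounds for Online Locally Private SGD on General Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Xie, Jiang, Kong and He (2025) bounded the mean squared error of online locally private stochastic gradient descent (LDP-SGD) from above, assuming strong convexity, smoothness and a Hessian condition. For Gaussian privacy noise, we remove all three assumptions and bound the error from both sides. For every convex objective with bounded stochastic gradients and a bounded set of minimizers, the last iterate is close in quadratic Wasserstein distance to a Gibbs distribution whose temperature is set by the step size and the privacy budget. After a burn-in, the distance is at most a dimension-free multiple of the square root of the Poincaré constant of that distribution. The Gibbs second moment therefore gives the risk, including its leading constant, whenever the budget is small or the effective dimension is large. We also identify the bias of the averaged estimator, and we remove the logarithmic factor from the privacy term in the excess loss of the last iterate.

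## 1 Introduction

Local differential privacy (LDP) lets individuals contribute to a statistical analysis without trusting the analyst, because each record is randomized before it leaves its owner (Kasiviswanathan et al., 2011; Duchi et al., 2018). When users arrive sequentially, the natural procedure is one-pass SGD in which each user reports a noisy gradient. Its accuracy depends on the step size, the budgets, the dimension $d$ and the shape of the objective.

Shi et al. (2025) studied this procedure, LDP-SGD, and its averaged version, LDP-ASGD. For step sizes $\eta_n=\eta n^{-\alpha}$, their Theorem 3 states that
$$
\delta_n:=E\|\theta_n-\theta^*\|^2\le \frac{C_0^2(1+\Omega)\eta_n}{m}+o(\eta_n). \tag{1.1}
$$
Here $C_0$ bounds the gradients, and $C_0^2\Omega$ is the largest total noise variance among the users. The objective must be $m$-strongly convex and smooth, and its gradient must be linear up to a quadratic remainder. The bound is one-sided and sees the objective only through $m$.

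Bounds of this type go back to Moulines and Bach (2011), and Gadat and Panloup (2023) relax strong convexity while keeping a nonsingular Hessian at the minimizer. Chen et al. (2022) study scaling limits of constant-step SGD. Zhu et al. (2016) and Jiang and Pananjady (2026) give instance-dependent benchmarks for the best possible algorithm, which is a different question from the risk of a given one.

The work closest to ours concerns sampling. SGD with Gaussian noise is a Langevin algorithm (Welling and Teh, 2011), a link used in central privacy by Wang et al. (2015) and Ganesh et al. (2023). For Lipschitz convex potentials, Durmus et al. (2019) bound the relative entropy of the *time-averaged law* of the iterates. Their last-iterate Wasserstein bounds, like those of Salim et al. (2019), need strong convexity. Lehec (2023) does without it, but uses exact gradients and incurs a discretization error that grows with the dimension and the horizon. Entropy bounds alone cannot control $\delta_n$ here: a Lipschitz potential has exponential tails, so a law can have arbitrarily small relative entropy and an arbitrarily large second moment.

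Our contributions are as follows.

1. We replace (1.1) by a two-sided bound that needs no strong convexity, smoothness or Hessian, and that allows unequal budgets (Theorem 1 and Corollary 1). To our knowledge, it is the first last-iterate quadratic Wasserstein bound in this setting that is uniform in time and has dimension-free constants. The main new step is an induction over all conditioned versions of the algorithm at once, which takes the place of the missing transport inequality.
2. We show that LDP-ASGD estimates the *mean* of the Gibbs distribution, up to an error of the same kind (Theorem 2).
3. In the excess loss of the last iterate, we reduce the known factor $(1+\Omega)\log n$ to $\Omega+\log n$ (Theorem 3).

Section 2 collects the results we use, and Section 3 describes the algorithm. Section 4 states the theorems, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

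Throughout, $C$ and $c$ are positive universal constants, and $C$ may change from line to line. We write $\nu F=\int F\,d\nu$ and $\|X\|_{L^q}=(E\|X\|^q)^{1/q}$, and $\mathcal L(X)$ is the law of $X$.

**Definition 1** (Local Gaussian differential privacy; Dong et al., 2022). A randomizer is locally $\mu$-GDP if distinguishing any two inputs from its output is at least as hard as distinguishing $N(0,1)$ from $N(\mu,1)$.

**Definition 2.** For laws on $\mathbb R^d$ with finite second moments, $W(\nu,\rho)$ is the infimum of $\|X-Y\|_{L^2}$ over couplings of $X\sim\nu$ and $Y\sim\rho$. The negative entropy is $H(\nu)=\int\nu\log\nu$. The Poincaré constant $\sigma^2(\pi)$ is the smallest number such that $\operatorname{Var}_\pi\varphi\le\sigma^2(\pi)\int\|\nabla\varphi\|^2d\pi$ for all smooth $\varphi$.

Recall that $W$ is a metric and that $W^2$ is jointly convex under mixtures.

**Proposition 1** (Transport inequalities).

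(a) (Durmus et al., 2019, Lemma 5.) If $\nu'=\nu*N(0,2hI)$ and $H(\rho)<\infty$, then
$$W^2(\nu',\rho)\le W^2(\nu,\rho)-2h\{H(\nu')-H(\rho)\}.$$

(b) (Ambrosio et al., 2008, Chapter 11; Bakry et al., 2014, Chapter 4.) Let $\pi\propto e^{-V}$ with $V$ convex and Lipschitz. Let $\rho_t$ be the law at time $t$ of $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. For $s\le t$,
$$W^2(\rho_s,\rho_t)\le2(t-s)\,\mathrm{KL}(\rho_s\|\pi),\qquad \chi^2(\rho_t\|\pi)\le e^{-2t/\sigma^2(\pi)}\chi^2(\rho_0\|\pi).$$

(c) (Talagrand, 1996.) $W^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\|N(0,I))$.

**Proposition 2** (Log-concave laws). Let $\pi\propto e^{-V}$ with $V$ convex, and let $\Sigma$ be its covariance matrix.

(a) (Bobkov, 1999; Klartag, 2023.) $\sigma^2(\pi)\le C\min\{\operatorname{tr}\Sigma,\ \log(d+1)\|\Sigma\|_{\rm op}\}$.

(b) (Milman, 2009.) If $\pi'$ is log-concave and within total variation distance $1/2$ of $\pi$, then $\sigma(\pi')\le C\sigma(\pi)$.

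(c) (Fradelizi et al., 2016.) $\operatorname{Var}_\pi V\le d$.

(d) (Borell, 1974.) If the ball of radius $r$ about $y$ has mass at least $3/4$, then $\int\|\theta-y\|^2d\pi\le Cr^2$.

## 3 Methodology

Users hold independent records $x_1,x_2,\dots$ with common law $\Pi$. The target is a minimizer $\theta^*$ of $F(\theta)=Ef(\theta,x)$ over $\mathbb R^d$.

**Condition 1.** $F$ is convex, $\|\nabla f(\theta,x)\|\le C_0$ for all $\theta$ and $x$, and $\nabla F(\theta):=E\nabla f(\theta,x)$ is a subgradient of $F$ at $\theta$.

**Condition 2.** The set of minimizers of $F$ is nonempty and bounded.

**Remark 1.** Differentiability is not required, and $\theta^*$ may be any minimizer. A function with bounded gradient cannot be strongly convex on all of $\mathbb R^d$. In comparisons with (1.1), we therefore take strong convexity to hold near $\theta^*$.

From a fixed $\theta_0$, LDP-SGD runs
$$
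\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},x_i)+\eta_i\frac{2C_0}{\mu_i}\,\xi_i, \tag{3.1}
$$
where the $\xi_i$ are independent $N(0,I)$ vectors. The gradient has sensitivity $2C_0$ and each record is used once, so user $i$ has a local $\mu_i$-GDP guarantee. The classical $(\varepsilon,\delta)$ Gaussian mechanism is a reparametrization of (3.1). Let $\mu$ be any upper bound on the budgets. When all budgets equal $\mu$, we have $\Omega=4d/\mu^2$.

Define the *temperature* and the *diffusion time* of step $i$ by
$$
T_i=2C_0^2\eta_i/\mu_i^2,\qquad h_i=\eta_iT_i. \tag{3.2}
$$
The noise in (3.1) is then $\sqrt{2h_i}\,\xi_i$, and $\eta_i^2C_0^2=\mu_i^2h_i/2$. Under Conditions 1 and 2, the Gibbs law $\pi_T\propto e^{-F/T}$ is well defined. Put
$$
G(T)=\int\|\theta-\theta^*\|^2d\pi_T,\qquad \theta^\circ(T)=\int\theta\,d\pi_T,\qquad \sigma(T)=\sigma(\pi_T). \tag{3.3}
$$

**Example 1** (Polynomial steps with unequal budgets). Let $N_i=\sum_{j\le i}\mu_j^2$, and for $\vartheta>0$ take
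$$
\eta_i=\frac{\vartheta\mu_i^2}{2C_0^2}N_i^{-\alpha},\qquad\text{so that}\qquad T_i=\vartheta N_i^{-\alpha}. \tag{3.4}
$$
With equal budgets this is the schedule $\eta_i=\eta i^{-\alpha}$ of Shi et al. Otherwise it gives smaller steps to noisier users, an idea also used by Song et al. (2015).

## 4 Theoretical properties

### 4.1 Parameter error of LDP-SGD

Fix a window of users $k<i\le n$, where $k=0$ is allowed. Let $\sigma$ be an upper bound on $\sigma(T)$ for all $T$ between the smallest and the largest temperature in the window. Put
$$
\tau=\sum_{i=k+1}^nh_i,\qquad w=\|\theta_k-\theta^*\|+G(T_{k+1})^{1/2},\qquad
b(\mu)=\begin{cases}\mu\log(e/\mu),&\mu\le1,\\ \mu^2,&\mu>1.\end{cases}
$$
The next condition asks the temperature to change slowly, and it is automatic when the temperature is constant. The universal constant $c_0$ is fixed in the proof.

**Condition 3.** Within the window, $\max T_i\le2\min T_i$. Moreover, for $k+1<i\le n$,
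$$\sqrt d\,\sigma^2|\log(T_i/T_{i-1})|\le c_0\min(1,\mu^2)\,h_i.$$

**Theorem 1.** *Assume Conditions 1–3.*

*(i) If $\sigma^2\le c_0\min(1,\mu^2)\tau$, then*
$$
\big|\delta_n^{1/2}-G(T_n)^{1/2}\big|\le W\big(\mathcal L(\theta_n),\pi_{T_n}\big)\le C\{b(\mu)\sigma+r_n\}, \tag{4.1}
$$
*where $r_n^2=E[w^2\mathbf 1\{w>c\tau/\sigma\}]$.*

*(ii) Conditionally on $\theta_k$, every event $\mathcal E$ of probability $p>0$ satisfies*
$$
W\big(\mathcal L(\theta_n\mid\mathcal E),\pi_{T_n}\big)\le(w-c\tau/\sigma)_++C(1+\mu^2)\,\sigma\log(e/p). \tag{4.2}
$$

Taking $\mathcal E$ to be an upper or a lower tail event of $\|\theta_n-\theta^*\|$ gives, conditionally on $\theta_k$,
$$
P\Big\{\big|\|\theta_n-\theta^*\|-G(T_n)^{1/2}\big|\ge(w-c\tau/\sigma)_++C(1+\mu^2)\sigma t\Big\}\le2e^{1-t}. \tag{4.3}
$$

For polynomial steps, the hypotheses of Theorem 1 eventually hold and the remainder is negligible.

**Corollary 1.** *Assume Conditions 1 and 2, and use the steps (3.4) with $N_n\to\infty$. Suppose that either*

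*(a) $0\le\alpha<1/2$; or*

*(b) $F(\theta)-F(\theta^*)\ge m\|\theta-\theta^*\|^\kappa$ near $\theta^*$ for some $m>0$ and $\kappa\ge2$, and $1/2\le\alpha<\kappa/(2\kappa-2)$.*

*Then, for all sufficiently large $n$,*
$$
\big|\delta_n^{1/2}-G(T_n)^{1/2}\big|\le C\,b(\mu)\,\sigma(T_n). \tag{4.4}
$$

With $\kappa=2$, this covers the whole range $\alpha\in[0,1)$ considered by Shi et al.

**Remark 2.** The bounds depend on the problem as follows.

- **Initial condition:** It enters (4.1) only through $r_n$. At constant temperature we may take $k=0$, and then $r_n=0$ as soon as $\tau\ge\sigma w/c$.

- **Parameter dimension:** Define the effective dimension $d_n=G(T_n)/\|\operatorname{Cov}(\pi_{T_n})\|_{\rm op}$. Proposition 2(a) turns (4.4) into
$$
\Big|\{\delta_n/G(T_n)\}^{1/2}-1\Big|\le C\,b(\mu)\min\Big\{1,\sqrt{\log(d+1)/d_n}\Big\}.
$$
Thus $\delta_n\le C(1+\mu^2)^2G(T_n)$ for every budget. The ratio $\delta_n/G(T_n)$ is close to one if $\mu$ is small, or if $\mu$ is fixed and $d_n\gg\log d$.

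- **Comparison with (1.1):** With equal budgets, the privacy term in (1.1) is $2dT_n/m$. If $F$ is $m$-strongly convex near $\theta^*$, then as $T\to0$,
$$G(T)\le\{1+o(1)\}\,dT/m,\qquad\sigma^2(T)\le CT/m.$$
The first bound follows from $\int\langle\nabla F,\theta-\theta^*\rangle d\pi_T=dT$. The second follows from Proposition 2(b), because the restriction of $\pi_T$ to a small ball about $\theta^*$ has Poincaré constant at most $T/m$. Hence, for $\alpha\in(0,1)$, the upper bound in (4.4) is smaller than (1.1) once $d\ge Cb(\mu)^2$. If there is also a Hessian $A$ at $\theta^*$, then $G(T)\sim T\operatorname{tr}A^{-1}$, in agreement with the classical central limit theorem.

- **Convergence rate:** If $F(\theta)-F(\theta^*)=m\|\theta-\theta^*\|^\kappa$ near $\theta^*$, with $\kappa\ge1$, then as $T\to0$,
$$G(T)\sim\Big(\frac Tm\Big)^{2/\kappa}\frac{\Gamma\{(d+2)/\kappa\}}{\Gamma(d/\kappa)},$$
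and the effective dimension tends to $d$. In the range of Corollary 1, the rate is $N_n^{-2\alpha/\kappa}$. It is governed by the sum of the squared budgets rather than by the smallest budget.

**Example 2** (Growth conditions do not determine the risk). Write $\theta-\theta^*=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $m\le1/d$. Consider two objectives that equal, near $\theta^*$,
$$
F_1=\tfrac12(my^2+\|z\|^2),\qquad F_2=F_1+\tfrac12(\|z\|-\sqrt m\,y)_+^2 .
$$
For small $T$, both have $\sigma^2(T)\le CT/m$, and $F_1$ has $G(T)\asymp T/m$. Under the density proportional to $e^{-F_2/T}$, integration by parts gives $E\|z\|\asymp\sqrt{dT}$ and
$$\sqrt m\,Ey=E(\|z\|-\sqrt m\,y)_+\ge E\|z\|-\sqrt m\,Ey.$$
So $F_2$ has $G(T)\asymp\|\theta^\circ(T)-\theta^*\|^2\asymp dT/m$. For fixed $\mu$ and large $d$, adding a nonnegative convex term multiplies the risk by a factor of order $d$. A bound that uses only a lower bound on growth or curvature cannot be sharp for both objectives.

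### 4.2 Parameter error of LDP-ASGD

We have $G(T)=\|\theta^\circ(T)-\theta^*\|^2+\operatorname{tr}\operatorname{Cov}(\pi_T)$. Up to an error of order $\sigma$, averaging removes the second part and keeps the first.

**Theorem 2.** *Assume Conditions 1–3. Let $p_{k+1},\dots,p_n$ be nonnegative weights with sum one and $p_i\le4h_i/\tau$. Put $\bar\theta=\sum p_i\theta_i$, $\bar\theta^\circ=\sum p_i\theta^\circ(T_i)$ and*
$$\varrho=\|\theta_k-\theta^*\|+\max_{k<i\le n}G(T_i)^{1/2}+(1+\mu^2)\sigma.$$
*Then*
$$
\big|\,\|\bar\theta-\theta^*\|_{L^2}-\|\bar\theta^\circ-\theta^*\|\,\big|\le\|\bar\theta-\bar\theta^\circ\|_{L^2}\le C(1+\mu^2)\sigma+C\big(\sigma E\varrho^3/\tau\big)^{1/2}. \tag{4.5}
$$

**Remark 3.** With equal budgets, uniform weights are admissible. With a constant step and $k=0$, the estimator is then LDP-ASGD, and the last term is $O(n^{-1/2})$. For $F_2$ in Example 2, with $d\ge C(1+\mu^2)^2$ and $T$ small, its risk stays of order $dT/m$, as for the last iterate. If $F$ is symmetric about $\theta^*$, then $\bar\theta^\circ=\theta^*$.

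### 4.3 Excess loss

Let $\Delta_n=EF(\theta_n)-F(\theta^*)$ be the population excess loss. The next result needs neither Condition 2 nor Condition 3.

**Theorem 3.** *Assume Condition 1 and that $F$ has a minimizer $\theta^*$. Let all budgets equal $\mu$, and let $\eta_i=\eta i^{-\alpha}$ with $\alpha\in[0,1]$. For $n\ge2$,*
$$
\Delta_n\le C\Big\{\frac{\delta_{\lfloor n/2\rfloor}}{n\eta_n}+C_0^2\eta_n(\Omega+\log n)\Big\},
\qquad\text{where}\quad \delta_k\le\delta_0+C_0^2(1+\Omega)\sum_{i\le k}\eta_i^2. \tag{4.6}
$$

**Remark 4.** For $\alpha<1/2$, this gives
$$
\Delta_n\le C\Big\{\frac{\delta_0}{\eta n^{1-\alpha}}+\frac{C_0^2\eta}{n^{\alpha}}\Big(\frac{1+\Omega}{1-2\alpha}+\log n\Big)\Big\}.
$$
Theorem 5 of Shi et al. gives $n^{-(3\alpha-1)/2}$ for $\alpha\in[1/3,1/2]$, and no bound for smaller $\alpha$. For constant or polynomial steps, the general last-iterate analyses (Shamir and Zhang, 2013; Liu and Zhou, 2024) multiply the whole variance $C_0^2(1+\Omega)$ by $\log n$. In (4.6) the logarithm multiplies only the non-private part. A logarithm is known to occur even without noise (Harvey et al., 2019).

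### 4.4 Summary of theoretical results

| Quantity | Shi et al. (2025) | This paper (Gaussian noise) |
|---|---|---|
| LDP-SGD error | Upper bound (1.1); smooth, strongly convex, Hessian condition | $\delta_n^{1/2}=G(T_n)^{1/2}\pm Cb(\mu)\sigma$; Conditions 1 and 2 |
| LDP-ASGD error | Mean squared error $O(n^{-\min(2\alpha,1)})$; same assumptions | Root mean squared error $\lVert\bar\theta^\circ-\theta^*\rVert\pm C(1+\mu^2)\sigma$; Conditions 1 and 2 |
| Excess loss, $\alpha<1/2$ | $n^{-(3\alpha-1)/2}$, for $\alpha\ge1/3$ | $(\Omega+\log n)\,n^{-\alpha}$ |

*Table 1: Bounds and assumptions on the objective, with transient terms omitted.*

## 5 Conclusion

The risk of LDP-SGD is described by one integral of the objective, $G(T_n)$, without curvature or smoothness assumptions. The results have three limitations. The proofs use Gaussian noise and do not cover the Laplace mechanism. The lower bound in (4.4) is informative only when the budget is small or the effective dimension is large. Finally, Theorem 2 complements Theorem 4 of Shi et al. and does not improve its rate when their Hessian condition holds.

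## Appendix: Proofs

### A.1 Two transport lemmas

The first lemma uses the semigroup argument of Otto and Villani (2000).

**Lemma 1.** *If $\chi^2=\chi^2(\nu\|\pi_T)$, then $W(\nu,\pi_T)\le C\sigma(T)\log(1+\chi)$. If $\sigma$ bounds $\sigma(\cdot)$ between $T$ and $T'$, then $W(\pi_T,\pi_{T'})\le C\sqrt d\,\sigma|\log(T/T')|$.*

*Proof.* Start the diffusion of Proposition 1(b) from $\nu$, and use $\mathrm{KL}\le\log(1+\chi^2)$. Up to time $\sigma^2(T)(\log\chi)_+$, its law moves at most $2\sigma(T)\log(1+\chi)$ in $W$. Split the remaining time into intervals of length $\sigma^2(T)$, numbered $j=0,1,\dots$. On interval $j$ the law moves at most $\sqrt2\,\sigma(T)\min(1,\chi)e^{-j}$. It converges to $\pi_T$, so summing proves the first claim.

Let $Z(s)=\int e^{-sF}$. Proposition 2(c) gives $(\log Z)''(s)\le d/s^2$. Hence, for $\epsilon>0$,
$$1+\chi^2(\pi_{1/(s+\epsilon)}\|\pi_{1/s})=\frac{Z(s+2\epsilon)Z(s)}{Z(s+\epsilon)^2}\le e^{d\epsilon^2/s^2}.$$
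Apply the first claim along a partition of the interval between $1/T$ and $1/T'$, and let the mesh tend to zero. ∎

**Lemma 2.** *Let $\pi=\pi_T$, $\sigma\ge\sigma(T)$ and $K=\mathrm{KL}(\nu\|\pi)<\infty$. Suppose that $W(\nu(\cdot\mid A),\pi)\le B\log\{e/\nu(A)\}$ whenever $\nu(A)>0$. Then, for a universal $C_2\ge1$,*
$$W(\nu,\pi)\le C_2\sigma(1+K)+B/24. \tag{A.1}$$
*If $K\le1/2$, then also*
$$W(\nu,\pi)\le C(\sigma+B)\sqrt K\log(e/K). \tag{A.2}$$

*Proof.* Let $u=d\nu/d\pi$ and $\phi(u)=u\log u-u+1\ge0$, so that $K=\int\phi(u)\,d\pi$. For $L>0$, let $A=\{u>e^{1+L}\}$. On $A$ we have $\phi(u)\ge Lu$, so $q:=\nu(A)\le K/L$. By convexity of $W^2$,
$$W(\nu,\pi)\le W(\nu(\cdot\mid A^c),\pi)+B\sqrt q\log(e/q).$$

For (A.1), fix $q_0\le1/2$ such that $\sqrt q\log(e/q)\le1/24$ for all $q\le q_0$, and take $L=(1+K)/q_0$. The density of $\nu(\cdot\mid A^c)$ with respect to $\pi$ is at most $2e^{1+L}$. Lemma 1 then bounds the first term by $C\sigma(1+K)$.

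For (A.2), take $L=1$, so that $q\le K$. We have $(u-1)^2\le C\phi(u)$ on $A^c$, and $\pi(A)\le q$. Therefore
$$\chi^2(\nu(\cdot\mid A^c)\|\pi)=\frac{\operatorname{Var}_\pi(u\mathbf 1_{A^c})}{(1-q)^2}\le4\int(u\mathbf 1_{A^c}-1)^2d\pi\le CK.$$
Lemma 1 bounds the first term by $C\sigma\sqrt K$. ∎

### A.2 One step of the algorithm

Let $\theta\sim\nu$, and let $g$ satisfy $E(g\mid\theta)=\nabla F(\theta)$. Couple $Y\sim\rho$ optimally with $\theta$, and independently of $g$ given $\theta$. Expanding $E\|\theta-\eta g-Y\|^2$ and using convexity gives, as in Durmus et al. (2019),
$$
W^2(\mathcal L(\theta-\eta g),\rho)\le W^2(\nu,\rho)-2\eta(\nu F-\rho F)+\eta^2E\|g\|^2. \tag{A.3}
$$

Integration by parts and the Poincaré inequality give
$$dT=\int\langle\nabla F,\theta-\theta^\circ(T)\rangle\,d\pi_T\le C_0\sqrt d\,\sigma(T).$$
For the window under study, put $\bar\eta=\mu^2\min T_i/C_0^2$ and $z=\bar\eta C_0$. The last display and Condition 3 yield
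$$
\eta_i\le\bar\eta,\qquad z\le\mu^2\sigma,\qquad 2dh_i\le\mu^2\sigma^2. \tag{A.4}
$$

To handle unequal steps, we use the corrected distance
$$
\mathsf D(\nu,\rho)=\{W^2(\nu,\rho)-2\bar\eta(\nu F-\rho F)+2z^2\}^{1/2}.
$$
Since $F$ is $C_0$-Lipschitz, $(W-z)^2+z^2\le\mathsf D^2\le(W+z)^2+z^2$. Hence
$$
W-z\le\mathsf D\le W+2z,\qquad W+z\le3\mathsf D. \tag{A.5}
$$
Moving either argument by $\epsilon$ in $W$ increases $\mathsf D^2$ by at most $2(W+z)\epsilon+\epsilon^2$. By (A.5), $\mathsf D$ is therefore $3$-Lipschitz in each argument. From now on, write $\pi_i=\pi_{T_i}$.

**Lemma 3.** *Let $\theta\sim\nu$, $E(g\mid\theta)=\nabla F(\theta)$ and $E\|g\|^2\le2C_0^2$. Let $\nu'$ be the law of $\theta-\eta_ig+\sqrt{2h_i}\,\xi$, where $\xi\sim N(0,I)$ is independent of $(\theta,g)$. Then*
$$\mathsf D^2(\nu',\pi_i)\le\mathsf D^2(\nu,\pi_i)-2h_i\{\mathrm{KL}(\nu'\|\pi_i)-\mu^2\}.$$

*Proof.* We have $\mathrm{KL}(\nu'\|\pi_i)=(\nu'F-\pi_iF)/T_i+H(\nu')-H(\pi_i)$. Combining (A.3) with Proposition 1(a) therefore gives
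$$W^2(\nu',\pi_i)\le W^2(\nu,\pi_i)-2h_i\mathrm{KL}(\nu'\|\pi_i)+2\eta_i(\nu'F-\nu F+\eta_iC_0^2).$$
By Jensen's inequality, $\nu'F\ge EF(\theta-\eta_i\nabla F(\theta))\ge\nu F-\eta_iC_0^2$. The last bracket is thus nonnegative, and its factor $2\eta_i$ may be replaced by $2\bar\eta$. Finally, $\bar\eta\eta_iC_0^2\le\mu^2h_i$. ∎

### A.3 Proof of Theorem 1

Condition on $\theta_k$, relabel so that $k=0$, and set $\pi_0=\pi_1$. Let $P$ be the law of $(x_i,\xi_i)_{i\le n}$, with natural filtration $(\mathcal F_i)$. Define
$$
c=\frac1{16C_2},\qquad a=360C_2(1+\mu^2)\sigma,\qquad v_i=\frac{2ch_i}{\sigma},\qquad R_i=\Big(w-\sum_{j\le i}v_j\Big)_+ .
$$
By (A.4), $v_i\le\mu^2\sigma\le a/2$. By Lemma 1 and Condition 3, if $c_0$ is small enough,
$$
s_i:=W(\pi_{i-1},\pi_i)\le\min(1,\mu^2)\,v_i/6. \tag{A.6}
$$

**Step 1: the conditioned algorithm.** This step uses the coupling method of Marton (1996) and Djellout et al. (2004). Let $Q$ be a probability measure with $dQ/dP\le e^\ell$, and let $\nu_i$ be the law of $\theta_i$ under $Q$. Put
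$$\ell_i=E_Q\,\mathrm{KL}\big(\mathcal L_Q(x_i,\xi_i\mid\mathcal F_{i-1})\,\big\|\,\Pi\otimes N(0,I)\big).$$
The chain rule gives $\sum_i\ell_i\le\ell$.

Let $g_i=\nabla f(\theta_{i-1},x_i)$ and $\beta_i=E_Q(g_i\mid\mathcal F_{i-1})-\nabla F(\theta_{i-1})$. With an independent $\xi'\sim N(0,I)$, define
$$\theta_i'=\theta_{i-1}-\eta_i(g_i-\beta_i)+\sqrt{2h_i}\,\xi',$$
and let $\nu_i'$ be its law under $Q\otimes N(0,I)$.

Pinsker's inequality gives $E_Q\|\beta_i\|^2\le2C_0^2\ell_i$. Apply Proposition 1(c) to $\xi_i$ conditionally on $(\mathcal F_{i-1},x_i)$. Together these give
$$W(\nu_i,\nu_i')\le2\sqrt{h_i\ell_i}+\eta_iC_0\sqrt{2\ell_i}\le(2+\mu)\sqrt{h_i\ell_i}.$$

Write $y_i=\mathsf D(\nu_i,\pi_i)$, $y_i'=\mathsf D(\nu_i',\pi_i)$ and $K_i=\mathrm{KL}(\nu_i'\|\pi_i)$. The Lipschitz property of $\mathsf D$, the arithmetic–geometric mean inequality and $(2+\mu)^2\le5(1+\mu^2)$ yield
$$
y_i\le y_i'+3(2+\mu)\sqrt{h_i\ell_i}\le y_i'+v_i/2+a\ell_i/2. \tag{A.7}
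$$
Under $Q$, the vector $g_i-\beta_i$ has conditional mean $\nabla F(\theta_{i-1})$, second moment at most $2C_0^2$, and norm at most $3C_0$. Lemma 3 therefore gives
$$
y_i'^2\le(y_{i-1}+3s_i)^2-2h_i(K_i-\mu^2). \tag{A.8}
$$

**Step 2: induction over all $Q$.** We claim that, simultaneously for all $\ell\ge0$ and all such $Q$,
$$
y_i\le R_i+a+\frac a2\Big(\ell+\sum_{j\le i}\ell_j\Big),\qquad\text{and hence}\qquad y_i\le R_i+a(1+\ell). \tag{A.9}
$$
For $i=0$ this holds because $y_0\le w+2z$. Assume it for $i-1$. Fix $Q$ and put $B=R_{i-1}+a(1+\ell)$, so that $B\ge a$.

We first verify the hypothesis of Lemma 2 for $\nu_i'$. Let $\nu_i'(A)=e^{-t}$, and condition $Q\otimes N(0,I)$ on $\{\theta_i'\in A\}$. Its first marginal has density at most $e^{\ell+t}$ with respect to $P$. By the induction hypothesis and (A.5), the conditional law of $\theta_{i-1}$ is within $B+at+z$ of $\pi_{i-1}$. The conditional law of $\xi'$ has density at most $e^t$ with respect to $N(0,I)$, so Proposition 1(c) bounds its $L^2$ norm by $\sqrt d+\sqrt{2t}$. Using (A.4) and (A.6),
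$$
W(\nu_i'(\cdot\mid A),\pi_i)\le B+at+4z+s_i+\mu\sigma(1+\sqrt{2t})\le3B(1+t). \tag{A.10}
$$
Now (A.1), applied with $3B$, and (A.5) give
$$
y_i'\le C_2\sigma(1+K_i)+B/8+2z. \tag{A.11}
$$

*Case $y_i'\le B/2$.* By (A.7) and $R_{i-1}\le R_i+v_i$,
$$y_i\le R_i/2+v_i+a(1+\ell)/2+a\ell_i/2.$$
This implies (A.9), because $v_i\le a/2$.

*Case $y_i'>B/2$.* Here $B/8\le y_i'/4$. Also $2z+C_2(1+\mu^2)\sigma\le a/8\le y_i'/4$. Thus (A.11) gives $C_2\sigma(K_i-\mu^2)\ge y_i'/2$, that is, $2h_i(K_i-\mu^2)\ge8v_iy_i'$. Since $v_i\le y_i'$, (A.8) yields
$$(y_{i-1}+3s_i)^2\ge y_i'^2+8v_iy_i'\ge(y_i'+2v_i)^2.$$
With (A.6) and (A.7), we obtain $y_i\le y_{i-1}-v_i+a\ell_i/2$. This implies (A.9), because $R_{i-1}-v_i\le R_i$.

The induction is complete. Taking $Q=P(\cdot\mid\mathcal E)$ and $\ell=\log(1/p)$ in (A.9), and using (A.5), proves part (ii).

**Step 3: part (i).** We show that, conditionally on the starting point,
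$$
W(\mathcal L(\theta_n),\pi_n)\le Cb(\mu)\sigma+Cw\mathbf 1\{w>c\tau/\sigma\}. \tag{A.12}
$$
For $\mu>1$ this follows from part (ii) with $p=1$. The same is true if $\mu\le1$ and $w>c\tau/\sigma$, because then $\sigma\le w$ provided that $c_0\le c$.

It remains to treat $\mu\le1$ and $w\le c\tau/\sigma$. Take $Q=P$ and $\ell=0$, so that $\nu_i'=\nu_i$. Let $j$ be the first index with $\sum_{i\le j}h_i\ge\tau/2$. Then $R_i=0$ and $y_i\le a$ for all $i\ge j$. Moreover $\sum_{i>j}h_i\ge\tau/4$, since $h_j\le\sigma^2/2\le\tau/4$. As $av_i\le90h_i$, (A.6) and (A.8) give
$$
y_i^2\le y_{i-1}^2-2h_i(K_i-91\mu^2),\qquad i>j. \tag{A.13}
$$
If $K_i>92\mu^2$ for all $i>j$, then $y_n^2\le a^2-\mu^2\tau/2$. This is negative for small $c_0$, because $\sigma^2\le c_0\mu^2\tau$.

Hence there is a last index $i>j$ with $K_i\le92\mu^2$, and (A.13) gives $y_n\le y_i$. At this index (A.10) holds with $B=a$. If $K_i\le1/2$, then (A.2) gives $W(\nu_i,\pi_i)\le C\sigma\mu\log(e/\mu)$. Otherwise $\mu^2>1/184$, and the same bound follows from $y_i\le a$. Since $z\le\mu^2\sigma$, (A.5) now proves (A.12).

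Square (A.12), average over $\theta_k$ and use convexity of $W^2$. This gives the second inequality in (4.1). The first is the triangle inequality for $W$ with the point mass at $\theta^*$. ∎

### A.4 Proof of Corollary 1

In this proof, $L$ and the implied constants may depend on everything except $n$ and $i$. Put $N=N_n$, and let $k$ be the first index with $N_k\ge\{1-1/(3\sqrt d)\}N$.

For $T\in[T_n,T_{k+1}]$, the bound $(\log Z)''(s)\le d/s^2$ gives $\mathrm{KL}(\pi_{T_n}\|\pi_T)\le1/8$. By Pinsker's inequality and Proposition 2(b), we may take $\sigma=C\sigma(T_n)$ with $C$ universal. In the window,
$$h_i\asymp\mu_i^2N^{-2\alpha},\qquad\tau\asymp N^{1-2\alpha},\qquad|\log(T_i/T_{i-1})|=O(\mu_i^2/N).$$
By Theorem 1(i), it suffices to prove that $\sigma^2=o(\tau)$ and $r_n=o(\sigma)$.

Convexity and integration by parts give $\pi_TF-F(\theta^*)\le dT$. By Markov's inequality and Proposition 2(d), for $T\le T_1$ we have $G(T)=O(1)$ in case (a) and $G(T)=O(T^{2/\kappa})$ in case (b). In both cases $G=o(\tau)$ on the window. Proposition 2(a) then gives $\sigma^2=o(\tau)$.

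Let $D_i=\|\theta_i-\theta^*\|$. For even $q\ge4$, Taylor expansion and convexity give
$$
E(D_i^q\mid\mathcal F_{i-1})\le D_{i-1}^q-q\eta_iD_{i-1}^{q-2}\{F(\theta_{i-1})-F(\theta^*)\}+L(h_iD_{i-1}^{q-2}+h_i^{q/2}). \tag{A.14}
$$
Drop the negative term and apply Hölder's inequality. This gives $\|D_i\|_{L^q}^2\le D_0^2+L\sum_{j\le i}h_j$. Also, by Markov's inequality,
$$
r_n\le\|w\|_{L^q}^{q/2}\{\sigma/(c\tau)\}^{q/2-1}. \tag{A.15}
$$

In case (a), $\|w\|_{L^6}^2=O(\tau)$. Hence $r_n=O(\sigma^2\tau^{-1/2})=o(\sigma)$.

In case (b), $\|D_i\|_{L^q}^2=O(\log N)$ for every $q$ and all $i\le n$. Choose $\gamma\in(\alpha-1/2,\alpha/\kappa)$, and put $\epsilon=N^{-\gamma}$ and $\lambda=T_n/\epsilon^2$. Then $\lambda$ tends to zero polynomially in $N$, and $\lambda=o(\epsilon^{\kappa-2})$.

Write $D=\|\theta-\theta^*\|$. By convexity, $F(\theta)-F(\theta^*)\ge m'\min(D^\kappa,D)$ for all $\theta$ and some $m'>0$. So for large $n$,
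$$D^2\{F(\theta)-F(\theta^*)\}\ge\lambda\big(D^4-\epsilon^4-D^4\mathbf 1\{D>m'/\lambda\}\big).$$
At the iterates, the last term in the bracket has expectation $O(\epsilon^4)$, by the moment bounds. For $N/2\le N_i\le N$ we have $h_i\le2\eta_i\lambda\epsilon^2$ and $h_i=O(\epsilon^2)$. Hence (A.14) and Young's inequality give
$$ED_i^4\le(1-3\eta_i\lambda)ED_{i-1}^4+L\eta_i\lambda\epsilon^4.$$
The sum of $\eta_i\lambda$ over these indices up to $k$ is of order $N^{1-2\alpha+2\gamma}$, which is a positive power of $N$. Thus $ED_k^4=O(\epsilon^4)=o(\tau^2)$. Now (A.15) with $q=4$ gives $r_n=o(\sigma)$. ∎

### A.5 Proof of Theorem 2

Condition on $\theta_k$. Put $t_i=\sum_{k<l\le i}h_l$ and $s=3\sigma\varrho/c$. By (A.4), $h_i\le s$. Condition 3 is inherited by subwindows, so (4.3) gives, for $k\le j\le n$,
$$
\big\|(\|\theta_j-\theta^*\|-2\varrho)_+\big\|_{L^2}\le C(1+\mu^2)\sigma,\qquad\|\theta_j-\theta^*\|_{L^2}\le C\varrho. \tag{A.16}
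$$
Let $j(i)$ be the largest $j\ge k$ with $t_i-t_j\ge s$, and put $j(i)=k$ if $t_i<s$. In both cases $t_i-t_{j(i)}\le2s$. Write $\theta_i-\theta^\circ(T_i)=X_i+Y_i$, where
$$X_i=E(\theta_i\mid\mathcal F_{j(i)})-\theta^\circ(T_i),\qquad Y_i=\theta_i-E(\theta_i\mid\mathcal F_{j(i)}).$$

If $t_i\ge s$, apply (4.2) with $p=1$ to the window $(j(i),i]$. This gives
$$\|X_i\|\le(\|\theta_{j(i)}-\theta^*\|-2\varrho)_++C(1+\mu^2)\sigma,$$
so $\|X_i\|_{L^2}\le C(1+\mu^2)\sigma$ by (A.16). The other indices have $\|X_i\|_{L^2}\le C\varrho$, and their total weight is at most $\min(1,4s/\tau)\le2\sqrt{s/\tau}$.

Next, $E\langle Y_l,Y_i\rangle=0$ for $l\le j(i)$, and $\|Y_i\|_{L^2}\le C\varrho$. Therefore
$$E\Big\|\sum_ip_iY_i\Big\|^2\le C\varrho^2\sum_ip_i\sum_{j(i)<l\le i}p_l\le C\varrho^2s/\tau.$$
Combine these bounds, square, and average over $\theta_k$. ∎

### A.6 Proof of Theorem 3

We apply the suffix-averaging argument of Shamir and Zhang (2013) to the free energy instead of the loss. Assume $F(\theta^*)=0$, and put
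$$k=\lfloor n/2\rfloor,\qquad T=T_n,\qquad U=\delta_k/(n\eta_n)+C_0^2(1+\Omega)\eta_n.$$
Extend the algorithm by one fictitious step. Expanding the square gives
$$\delta_{i+1}\le\delta_i-2\eta_{i+1}\Delta_i+C_0^2(1+\Omega)\eta_{i+1}^2.$$
This proves the stated bound on $\delta_k$, and also
$$
\frac1n\sum_{i=k+1}^n\Delta_i\le CU,\qquad\max_{k\le i\le n}\delta_i\le Cn\eta_nU. \tag{A.17}
$$

Let $\nu_i=\mathcal L(\theta_i)$, and let $\hat\nu_i$ be the law of $\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},x_i)$. Define $J(\nu)=\nu F+TH(\nu)$ and $\gamma_i=h_i/T=\eta_i^2/\eta_n$. For $k<i\le n$,
$$\gamma_i\ge\eta_n,\qquad0\le\gamma_i-\eta_{i+1}\le6\eta_n(n-i+1)/n.$$
Apply Proposition 1(a) at step $i$ and (A.3) at step $i+1$. Since $\rho F\ge0$, every $\rho$ with finite entropy satisfies
$$
\gamma_i\{J(\nu_i)-J(\rho)\}\le\tfrac12\{W^2(\hat\nu_i,\rho)-W^2(\hat\nu_{i+1},\rho)\}+e_i, \tag{A.18}
$$
where $e_i=\frac12\eta_{i+1}^2C_0^2+(\gamma_i-\eta_{i+1})\Delta_i$.

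For $k<j\le n$, put $\Lambda_j=\sum_{i=j}^n\gamma_i$ and $S_j=\Lambda_j^{-1}\sum_{i=j}^n\gamma_iJ(\nu_i)$. Sum (A.18) over $i>j$ with $\rho=\nu_j$. Since $W^2(\hat\nu_{j+1},\nu_j)\le2e_j$, we get $S_j-J(\nu_j)\le\Lambda_j^{-1}\sum_{i\ge j}e_i$. Consequently, for $j<n$,
$$S_{j+1}-S_j=\frac{\gamma_j}{\Lambda_{j+1}}\{S_j-J(\nu_j)\}\le\Big(\frac1{\Lambda_{j+1}}-\frac1{\Lambda_j}\Big)\sum_{i\ge j}e_i.$$
Sum over $j$, and use $\Lambda_{\min(i+1,n)}\ge\eta_n(n-i+1)/2$ together with (A.17). This gives
$$
J(\nu_n)-S_{k+1}\le\sum_{i=k+1}^n\frac{2e_i}{\eta_n(n-i+1)}\le C(C_0^2\eta_n\log n+U). \tag{A.19}
$$

Let $\tilde F(\theta)=F(\theta)+\|\theta-\theta^*\|^2/\Lambda_{k+1}$ and $\tilde Z_T=\int e^{-\tilde F/T}$. Take $\rho\propto e^{-\tilde F/T}$ in (A.18), and sum over $i>k$. Since $\frac12W^2(\hat\nu_{k+1},\rho)\le\delta_{k+1}+\int\|\theta-\theta^*\|^2d\rho$,
$$
S_{k+1}\le\rho\tilde F+TH(\rho)+CU=-T\log\tilde Z_T+CU. \tag{A.20}
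$$
In the other direction, nonnegativity of relative entropy gives $\frac12\nu_n\tilde F+TH(\nu_n)\ge-T\log\tilde Z_{2T}$. Hence
$$
J(\nu_n)+\delta_n/\Lambda_{k+1}\ge\tfrac12\Delta_n-T\log\tilde Z_{2T}. \tag{A.21}
$$
Convexity gives $\tilde F(\theta^*+2u)\ge2\tilde F(\theta^*+u)$, so $\tilde Z_{2T}\le2^d\tilde Z_T$. Combining (A.17) and (A.19)–(A.21),
$$\Delta_n\le2dT\log2+C(C_0^2\eta_n\log n+U).$$
Since $2dT=C_0^2\Omega\eta_n$, this is (4.6). ∎
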